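# Cost Efficiency without Input Quantities: Estimation and Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Data envelopment analysis (DEA) estimates cost efficiency by valuing every firm's inputs at every other firm's prices, and therefore requires input quantities. This paper asks how much is lost when only total costs, outputs and input prices are recorded. The model has $p\ge2$ inputs, $q$ outputs and a convex technology that need not be smooth. Supports are bounded (a rectangle for outputs, a parallelotope for prices) and densities are bounded away from zero. A linear program with no tuning parameters is shown to estimate the firms' cost efficiencies with mean absolute error $O(n^{-2/(2p+q)})$. In the worst case over this model no estimator has a better rate, even if it observes all input quantities. Quantities do help in two other models. If the curvature of the isoquants is bounded, they improve the minimax rate from $n^{-2/(2p+q)}$ to $n^{-2/(p+q+1)}$. If convexity is dropped, they permit the rate $n^{-1/(p+q)}$, while no estimator without them improves on $n^{-2/(3p+2q-1)}$. The main upper bound extends to revenue and profit efficiency.

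**Keywords:** data envelopment analysis, cost efficiency, unobserved quantities, FDH, minimax rate.

## 1 Introduction

Cost efficiency is usually estimated nonparametrically by minimizing cost over the DEA estimate of the production set (Farrell, 1957; Färe et al., 1985), or over the free-disposal hull (FDH) of Deprins et al. (1984). Simar and Wilson (2020) observe that this is a computation in the space of cost and outputs, whatever the number of inputs. When all firms face the same prices, costs and outputs are consequently the only data needed, as in Färe and Grosskopf (1985).

Matters are different when prices vary. To evaluate firm $i$, the inputs of each firm $j$ must be valued at the prices of firm $i$. Simar and Wilson (2020, footnote 8) point out that studies based on accounting costs omit this step, and so fail to condition on prices. Yet many data sets contain only total costs, outputs and local prices. These are the variables of a parametric cost frontier, but the re-pricing step cannot be carried out with them. It is natural to ask whether cost efficiency can still be estimated from such data under the assumptions of DEA, and at what loss.

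Several earlier studies bear on this question. Afriat (1972), Hanoch and Rothschild (1972), Varian (1984) and Banker and Maindiratta (1988) use linear inequalities to describe when finite data agree with optimizing behavior. Aguiar et al. (2023) identify technologies from prices and optimized values when firms are of finitely many types, and show how convergence of an estimated value function carries over to production sets. Guntuboyina (2012) obtains minimax rates for a convex set whose support function is measured with two-sided noise. When quantities are observed, rates for envelopment estimators are given by Korostelev et al. (1995) and Kneip et al. (1998), and related bounds for random polytopes by Schneider (1987). To my knowledge, there is no convergence rate for nonparametric cost efficiency with varying prices and missing quantities, nor a comparison with what the quantities would allow.

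This paper provides both. The proposed estimator assigns to the firms those input bundles, consistent with their recorded costs, that make mean DEA cost efficiency largest. For convex technologies, under the support and density conditions of Section 2, its mean absolute error is $O(n^{-2/(2p+q)})$. This is also the minimax rate *with* input quantities. Thus a sample in which each input vector is seen through one linear combination is, in the worst case, as informative in rate as the complete sample. Quantities are shown to improve the rate if isoquants have bounded curvature, and also if convexity is abandoned.

Section 2 gives the model. Section 3 introduces the estimator and states the results, which are illustrated in Section 4. Section 5 concludes, and Appendix A contains the proofs.

## 2 The Statistical Model

Let $X\in\mathbb R_+^p$, $Y\in\mathbb R_+^q$ and $W\in\mathbb R_{++}^p$ denote inputs, outputs and input prices, with $p\ge2$ and $q\ge1$. For a production set $\Psi\subset\mathbb R_+^{p+q}$, the cost function is
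$$c(w,y):=\inf\{w'x\mid (x,y)\in\Psi\}.$$
The firms $(X_i,Y_i,W_i)$, $i=1,\dots,n$, are independent and identically distributed. Firm $i$ has cost $C_i:=W_i'X_i$ and cost efficiency
$$\mathcal C_i:=c(W_i,Y_i)/C_i. \tag{2.1}$$
A constant $M\ge1$ is fixed throughout. Estimators need not know it.

**Assumption 2.1.** *$\Psi$ is closed, and inputs and outputs are strongly disposable.*

**Assumption 2.2.** *$Y$ takes values in a rectangle $\mathcal Y$ with nonempty interior. Prices are $W=w_0+GU$, where $U\in[0,1]^p$ is random, $G$ is a fixed matrix, and $\mathcal W:=w_0+G[0,1]^p\subset[1/M,M]^p$. The density of $(U,Y)$ relative to the uniform law on $[0,1]^p\times\mathcal Y$ lies between $1/M$ and $M$.*

The matrix $G$ may be singular or zero. Hence all, some or none of the prices may vary, and they may vary by very little.

**Assumption 2.3.** *There is a compact set $\mathcal D\subset\Psi\cap([0,M]^p\times\mathcal Y)$, with sections $D(y):=\{x\mid(x,y)\in\mathcal D\}$, such that for all $(w,y)\in\mathcal W\times\mathcal Y$:*

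*(i) $c(w,y)\ge1/M$, and $x^*+[0,1/M]^p\subset D(y)$ for some $x^*$ attaining $c(w,y)$;*

*(ii) given $U$ and $Y=y$, $X$ has a density that vanishes off $D(y)$ and is at least $1/M$ on it.*

Part (ii) plays the role of the usual requirement that the density be positive at the frontier. Firms may respond to prices, since $X$ and $W$ need not be independent.

**Assumption 2.4.** *$\Psi$ and $\mathcal D$ are convex.*

The last assumption is used only for comparison. It holds, for large enough $M$, when each cost-minimizing bundle lies on a ball of fixed radius contained in $D(y)$. Below, $|\cdot|$ applied to a set denotes volume.

**Assumption 2.5.** *For $(w,y)\in\mathcal W\times\mathcal Y$ and $0<s\le1$,*
$$|\{x\in D(y)\mid w'x\le c(w,y)+s\}|\ge s^{(p+1)/2}/M.$$

Let $\mathcal P_{\rm FD}\supset\mathcal P_{\rm CV}\supset\mathcal P_{\rm SM}$ be the models defined by Assumptions 2.1–2.3, 2.1–2.4 and 2.1–2.5, respectively. The risk of an estimator is
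$$E\Big[n^{-1}\sum_{i=1}^n|\widehat{\mathcal C}_i-\mathcal C_i|\Big]. \tag{2.2}$$
Write $R_n^X(\mathcal P)$ for the minimax risk over $\mathcal P$ when $(X_i,Y_i,W_i)$ is observed, and $R_n^C(\mathcal P)$ when only $(C_i,Y_i,W_i)$ is observed. Clearly $R_n^X\le R_n^C$.

## 3 Estimation

### 3.1 Cost Efficiency with Observed Quantities

The DEA estimator of (2.1) is
$$\widehat{\mathcal C}_i^{\rm DEA}:=C_i^{-1}\min_{\upsilon\ge0}\Big\{\sum_j\upsilon_jW_i'X_j\ \Big|\ \sum_j\upsilon_jY_j\ge Y_i,\ \sum_j\upsilon_j=1\Big\}, \tag{3.1}$$
and the FDH estimator is $C_i^{-1}\min\{W_i'X_j\mid Y_j\ge Y_i\}$. Both involve the products $W_i'X_j$.

Simar and Wilson (2020, Section 3.3) state the rate $n^{-2/(q+2)}$ for DEA cost efficiency, which is faster than the rates found below. Their argument applies results on technical efficiency to the pairs $(w'X_j,Y_j)$. Those results require a positive density at the boundary, and for $p\ge2$ the density of these pairs generally vanishes there.

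To see the effect, let $\beta\ge0$ be a subgradient of $c(w,\cdot)$ at $y$. If the DEA estimate of $c(w,y)$ has error at most $s$, some firm satisfies
$$w'X_j-\beta'(Y_j-y)\le c(w,y)+s.$$
Suppose that $(X,Y)$ has a bounded density and that the frontier is smooth and positively curved at the supporting point. This event then has probability $O(ns^{(p+q+1)/2})$, so the error is not of smaller order than $n^{-2/(p+q+1)}$.

### 3.2 Some Preliminary Results

Suppose now that only $(C_i,Y_i,W_i)$ is observed. Consider the following linear program in $\tilde x_1,\dots,\tilde x_n\in\mathbb R_+^p$ and $\beta_1,\dots,\beta_n\in\mathbb R_+^q$:
$$\text{maximize}\quad n^{-1}\sum_i W_i'\tilde x_i/C_i \tag{3.2}$$
subject to, for all $i$ and $j$,
$$W_i'\tilde x_i\le C_i,\qquad W_i'\tilde x_j\ge W_i'\tilde x_i+\beta_i'(Y_j-Y_i). \tag{3.3}$$
The second set of constraints consists of inequalities of Afriat's type. They say that $\tilde x_i$ minimizes the cost of $Y_i$, at prices $W_i$, in a convex technology common to all firms. The use of one-sided residuals to fit a frontier goes back to Aigner and Chu (1968).

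For a feasible point, write $\tilde c_i:=W_i'\tilde x_i$ and call $\widetilde{\mathcal C}_i:=\tilde c_i/C_i$ its scores. The program is feasible and its objective is at most 1, so it has a solution. The proposed estimator is the vector of scores of any solution.

**Lemma 3.1.** *(i) Under Assumptions 2.1–2.4, the true efficiencies are almost surely the scores of a feasible point.*

*(ii) If $x_1,\dots,x_n\in\mathbb R_+^p$ satisfy $W_i'x_i=C_i$, the DEA estimates computed from the $(x_j,Y_j)$ are the scores of a feasible point.*

*(iii) The value of (3.2) is the largest mean DEA estimate over all such $x_1,\dots,x_n$.*

Hence the value of (3.2) is at least the mean of (3.1), which is at least the mean of the true efficiencies. With common prices the estimator coincides with (3.1).

The next result eliminates the unknown bundles from (3.3). Call a finite array $\pi_{lj}\ge0$, indexed by pairs of firms, *balanced* if
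$$\sum_j\pi_{lj}(Y_j-Y_l)=0\ \text{ for each } l,\qquad \sum_l\pi_{lj}(W_l-W_j)=0\ \text{ for each } j. \tag{3.4}$$

**Lemma 3.2.** *If (3.3) holds and $\pi$ is balanced, then $\sum_{l,j}\pi_{lj}(\tilde c_j-\tilde c_l)\ge0$.*

### 3.3 Cost Efficiency without Quantities

The program has $np$ unknown input quantities and uses them to make the firms look as efficient as possible. The main result shows how little it can gain.

**Theorem 3.1.** *Under Assumptions 2.1–2.4, there is a constant $K$ depending only on $p$, $q$ and $M$ such that*
$$E\Big[\sup\ n^{-1}\sum_{i=1}^n|\widetilde{\mathcal C}_i-\mathcal C_i|\Big]\le Kn^{-2/(2p+q)}. \tag{3.5}$$
*The supremum is over all feasible points of (3.2)–(3.3) with $\sum_i\widetilde{\mathcal C}_i\ge\sum_i\mathcal C_i$. In particular, the bound holds for every solution of the program, and for the DEA estimator (3.1).*

The constant does not depend on the amount of price dispersion or on the shape of the isoquants. The reason is a trade-off. A firm is informative about the frontier when its cost is within some small $e$ of the minimum.

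- Where an isoquant is nearly flat, many bundles have this property, but each retains it only over a narrow range of prices.
- At a corner, few bundles have it, but they retain it over a wide range of prices.

The product of the two volumes is always at least of order $e^p$, apart from an effect near the boundary of the price support. Allowing outputs to vary over a cube of side $e^{1/2}$ then suggests the equation $ne^{p+q/2}=1$.

The bound on the product is an inequality of Mahler's type. Arya et al. (2022) use such relations between the caps of a convex body and those of its polar in polytope approximation. The price neighborhoods used in the proof are projections of the regions of Macbeath (1952), which Bárány and Larman (1988) applied to random polytopes.

### 3.4 The Value of Input Quantities

The next two results compare the two kinds of data. The symbol $\asymp$ means equality up to positive constants depending on $p$, $q$ and $M$.

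**Theorem 3.2.** *For $M$ sufficiently large (depending on $p$ and $q$) and all large $n$,*
$$R_n^X(\mathcal P_{\rm CV})\asymp R_n^C(\mathcal P_{\rm CV})\asymp R_n^C(\mathcal P_{\rm SM})\asymp n^{-2/(2p+q)},$$
*whereas*
$$R_n^X(\mathcal P_{\rm SM})\asymp n^{-2/(p+q+1)}.$$
*The first three rates are attained by (3.2)–(3.3), and the last by (3.1).*

Over convex technologies, therefore, observing quantities does not change the minimax rate. Bounded curvature improves the rate only for an analyst who observes them. Convexity is essential for the first conclusion.

**Theorem 3.3.** *For $M$ sufficiently large, some $K=K(p,q,M)$ and all large $n$,*
$$R_n^X(\mathcal P_{\rm FD})\le Kn^{-1/(p+q)},\qquad R_n^C(\mathcal P_{\rm FD})\ge K^{-1}n^{-2/(3p+2q-1)}.$$
*The upper bound is attained by the FDH estimator.*

Since $p\ge2$, the ratio $R_n^C(\mathcal P_{\rm FD})/R_n^X(\mathcal P_{\rm FD})$ grows at least as a power of $n$. The exponents $2/(p+q+1)$ and $1/(p+q)$ are familiar from technical efficiency, and short proofs of those upper bounds are included for completeness. All the lower bounds are obtained with prices uniform on $[1,2]^p$.

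### 3.5 Revenue and Profit Efficiency

Let $Z$ be the vector of $k$ priced net outputs and $V$ the vector of $l$ unpriced quantities. For revenue, $Z=Y$ and $V=X$. For profit, $Z=(-X,Y)$ and $l=0$. Only $\Pi_i:=W_i'Z_i$, $V_i$ and $W_i$ are observed.

Let $\Pi_i^*$ be the largest value feasible at $(W_i,V_i)$, and consider $(\Pi_i^*-\Pi_i)/d_i$. For $d_i=\Pi_i$ this is revenue efficiency minus one. When $d_i$ is the value of a direction vector, it is the Nerlovian measure of Chambers et al. (1998). Estimate $\Pi_i^*$ by $W_i'\tilde z_i$, where the $\tilde z_i$ and $\beta_i$ minimize $\sum_iW_i'\tilde z_i/d_i$ subject to
$$W_i'\tilde z_i\ge\Pi_i,\qquad W_i'\tilde z_j\le W_i'\tilde z_i+\beta_i'(V_j-V_i).$$

**Corollary 3.1.** *Let $k\ge2$ and $1/M\le d_i\le M$, and let $(W,V)$ satisfy Assumption 2.2. Suppose $(Z,V)$ has compact convex support. Suppose also that each section of the support lies in $[-M,M]^k$, contains a cube of side $1/M$, and contains an optimal bundle for every price in $\mathcal W$. Finally, let $Z$ have conditional density at least $1/M$ on the section, given $(U,V)$. Then the mean absolute error is $O(n^{-2/(2k+l)})$.*

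This gives $O(n^{-2/(p+2q)})$ for revenue efficiency and $O(n^{-1/(p+q)})$ for profit efficiency.

## 4 Illustration

Consider three firms with the same output, prices $(1,3)$, $(2,2)$ and $(3,1)$, and costs 8, 6 and 10. No price vector dominates another. Lemma 3.2 nevertheless gives $\tilde c_1+\tilde c_3\le2\tilde c_2\le12$, so the accounts alone prove that some firm is inefficient. The program is solved by $\tilde x_i=(1/2,5/2)$ for all $i$, with scores 1, 1 and 0.4. Ignoring prices would give 0.75, 1 and 0.6.

Table 1 evaluates the exponents for $p=3$ and $q=5$, the dimensions of the banking data of Aly et al. (1990).

**Table 1: Exponent $\kappa$ in the minimax risk $n^{-\kappa}$, for $p=3$ and $q=5$**

| Model | Quantities observed | Costs only |
|---|---|---|
| Convex, bounded curvature | $2/9$ | $2/11$ |
| Convex | $2/11$ | $2/11$ |
| Free disposal only | at least $1/8$ | at most $1/9$ |

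## 5 Conclusions

Under convexity and the support and density conditions of Section 2, cost efficiency can be estimated from costs, outputs and prices by a single linear program. Its rate is the best worst-case rate available from complete data. Input quantities improve the rate when isoquants have bounded curvature or when the technology may be non-convex. They also remain necessary for dividing a firm's cost efficiency into technical and allocative parts.

The results concern the average error across firms. Limiting distributions, supports of general shape, and the exact rate in the non-convex model without quantities are not obtained here.

## A Technical Details

Throughout, $K$ denotes a positive constant that depends only on $p$, $q$ and $M$ and may change between occurrences. Shifting and rescaling each output changes none of the estimators, so take $\mathcal Y=[0,1]^q$. Put $\omega(y):=\prod_ty_t(1-y_t)$, and define $\omega(u)$ in the same way.

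### A.1 Proofs of Lemmas 3.1 and 3.2

For Lemma 3.1(i), let $\tilde x_i$ minimize cost at $(W_i,Y_i)$. The function $c(W_i,\cdot)$ is convex and nondecreasing, and $Y_i$ is almost surely interior to $\mathcal Y$. Hence there is a subgradient $\beta_i\ge0$ at $Y_i$, and
$$W_i'\tilde x_j\ge c(W_i,Y_j)\ge W_i'\tilde x_i+\beta_i'(Y_j-Y_i).$$
The same argument applied to the DEA technology gives (ii), with $\beta_i$ the multiplier of the output constraint in (3.1).

For (iii), take a feasible point and choose $x_i\ge\tilde x_i$ with $W_i'x_i=C_i$. For any weights allowed in (3.1),
$$\sum_j\upsilon_jW_i'x_j\ge\tilde c_i+\beta_i'\Big(\sum_j\upsilon_jY_j-Y_i\Big)\ge\tilde c_i.$$
The DEA estimates from these $x_i$ are thus at least the given scores. Together with (ii), this proves (iii).

For Lemma 3.2, multiply $W_l'\tilde x_j\ge\tilde c_l+\beta_l'(Y_j-Y_l)$ by $\pi_{lj}$, sum, and use (3.4). ■

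### A.2 Geometric Lemmas

Sections A.2 and A.3 use only the following conditions, which also cover Corollary 3.1.

> **(H)** $p\ge2$ and $q\ge0$. The set $\mathcal D\subset[-M,M]^p\times[0,1]^q$ is compact and convex, and each $D(y)$ contains a cube of side $1/M$. Prices $w=w_0+Gu$ lie in $[-M,M]^p$. The density bounds in Assumptions 2.2 and 2.3(ii) hold.

Write $c(u,y):=\min_{x\in D(y)}w'x$. This function is bounded by $K$, concave in $u$ and convex in $y$. If $q=0$, the output space is one point of volume 1.

One elementary fact is used repeatedly. Let $g$ be convex on a box in $\mathbb R^q$, let $\ell$ be a supporting affine function at the center, and let $\delta$ be the average of $g$ over the vertices minus its value at the center. Then
$$0\le g-\ell\le2^q\delta\quad\text{on the box}. \tag{A.1}$$
Indeed, $g-\ell$ is nonnegative and convex, and its average over the vertices is $\delta$.

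Fix $0<r\le1/20$. Let $B(y)$ be the box with center $y$ and half-widths $10ry_t(1-y_t)$. Let $\Delta(u,y)$ be the average of $c(u,\cdot)$ over the vertices of $B(y)$, minus $c(u,y)$.

**Lemma A.1.** *For every $u$, $\int\Delta(u,y)\,dy\le Kr^2$.*

**Proof.** The maps $s\mapsto s\pm10rs(1-s)$ are diffeomorphisms of $[0,1]$. Their inverses have derivatives $1\mp10r(1-2s)+O(r^2)$. Change variables in the integral for each vertex. The average of the Jacobians over the $2^q$ vertices is $1+O(r^2)$, and $c$ is bounded. ■

Next, cut each output axis at the points $(1+e^{-ra})^{-1}$, $a\in\mathbb Z$. This divides $(0,1)^q$ into cells $I$. Let $y_I$ be the center of $I$, and $H$ the diagonal matrix of its side lengths. For $y\in I$, the $t$-th side length is within a factor $\exp(r)$ of $ry_t(1-y_t)$. Put
$$I^*:=y_I+H[-2,2]^q,\qquad I^{**}:=y_I+H[-8,8]^q.$$
For $y\in I$, it follows that $|I|\ge r^q\omega(y)/K$ and $I^{**}\subset B(y)$. Moreover, each point lies in at most $K$ of the boxes $I^*$.

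With $v$ ranging over the vertices of $I^{**}$, define
$$\Delta_I(u):=2^{-q}\sum_vc(u,v)-c(u,y_I),\qquad D_I:=D(y_I)+2^{-q}\sum_vD(v),$$
$$F(u):=\min_{x\in D_I}w'x=c(u,y_I)+2^{-q}\sum_vc(u,v).$$
Applying (A.1) on $B(y)$ gives
$$0\le\Delta_I(u)\le2^q\Delta(u,y)\quad\text{for } y\in I. \tag{A.2}$$

For $u\in(0,1)^p$ and $0<e\le1$, define the price neighborhood and the cap
$$S_I(u,e):=\{\xi\mid u\pm\xi\in[0,1]^p,\ 2F(u)-F(u+\xi)-F(u-\xi)\le e\},$$
$$A_I(u,e):=\{x\in D_I\mid w'x\le F(u)+e\}.$$
Both are convex bodies, and the first is symmetric about the origin. John's (1948) theorem will be used in the following form: a convex body in $\mathbb R^p$ contains an ellipsoid whose dilation by the factor $p$ about its center contains the body. For a symmetric body the centers can be taken to coincide.

**Lemma A.2.** *Write $S=S_I(u,e)$.*

*(i) If $\bar u\in u+S/2$, then $S/3\subset S_I(\bar u,e)\subset2S$.*

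*(ii) $|S|\,|A_I(u,e)|\ge\omega(u)e^p/K$.*

*Suppose in addition that $\Delta_I(u)\le e$.*

*(iii) For $(\bar u,\bar y)\in(u+S)\times I^{**}$, the function $c(\bar u,\cdot)$ is within $Ke$ of an affine function on $I^{**}$, and $c(\cdot,\bar y)$ is within $Ke$ of an affine function on $u+S$.*

*(iv) For $(\bar u,\bar y)\in(u+S/2)\times I^*$, with $\bar w=w_0+G\bar u$ and $K_0=1+3\cdot2^q$,*
$$|\{x\in D(\bar y)\mid\bar w'x\le c(\bar u,\bar y)+K_0e\}|\ge\frac{\omega(u)e^p}{K|S|}.$$

**Proof.** (i) Set $F=-\infty$ outside the unit cube, and let $\delta(u,\xi):=2F(u)-F(u+\xi)-F(u-\xi)$. This is convex in $\xi$ and vanishes at $\xi=0$. Write $\bar u=u+\xi_0/2$ with $\xi_0\in S$.

For $\xi\in S$, apply concavity to
$$\bar u\pm\tfrac12\xi=\tfrac12(u+\xi_0)+\tfrac12(u\pm\xi),\qquad u=\tfrac23\bar u+\tfrac13(u-\xi_0).$$
This gives $\delta(\bar u,\xi/2)\le\delta(u,\xi_0)+\delta(u,\xi)/2\le3e/2$. Hence $\xi/3\in S_I(\bar u,e)$.

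For $\xi\in S_I(\bar u,e)$, use $u\pm\frac23\xi=\frac23(\bar u\pm\xi)+\frac13(u-\xi_0)$ and $2F(\bar u)\ge F(u)+F(u+\xi_0)$. This gives $\delta(u,2\xi/3)\le\frac23\delta(\bar u,\xi)+\frac23\delta(u,\xi_0)\le4e/3$. Hence $\xi/2\in S$.

(ii) Let $A=A_I(u,e)$, let $x^*$ minimize $w'x$ over $D_I$, and put
$$T:=\{\zeta\mid|\zeta'(a-\bar a)|\le e/2\ \text{ for all } a,\bar a\in A\}.$$
The cap contains $x^*+(e/K)(D_I-x^*)$, and hence a ball of radius $e/K$. Thus $T$ lies in the ball of radius $K$.

Let $\mathcal E$ be John's ellipsoid for $A$, translated to the origin. Then $T\supset(e/4p)\mathcal E^\circ$, where $\mathcal E^\circ$ is the polar ellipsoid. The product $|\mathcal E||\mathcal E^\circ|$ depends only on $p$, so
$$|T||A|\ge e^p/K.$$

Every $x\in D_I$ can be written as $x^*+t(a-x^*)$ with $a\in A$, $t\ge1$ and $w'x\ge F(u)+(t-1)e$. For $\zeta\in T$, therefore,
$$(w\pm\zeta)'x\ge F(u)\pm\zeta'x^*+(t-1)e-te/2\ge F(u)\pm\zeta'x^*-e/2.$$
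Minimizing over $x$ and adding the two inequalities shows that
$$S\supset\{\xi\in N\mid G\xi\in T\},\qquad N:=\{\xi\mid u\pm\xi\in[0,1]^p\}.$$

The volume of $\{\xi\in N/2\mid G\xi\in z+T/2\}$ integrates over $z\in\mathbb R^p$ to $|N/2||T/2|$, and vanishes for $\|z\|>K$. For some $z$ it is thus at least $|N||T|/K$. Differences of points of that set belong to $S$. Since $|N|\ge\omega(u)$, (ii) follows.

(iii) For $\xi\in S$, the second difference at $u$ of the concave function $c(\cdot,y_I)$ is at most $e$. That of each $c(\cdot,v)$ is between $0$ and $2^qe$. Hence $\Delta_I(u+\xi)+\Delta_I(u-\xi)\le2\Delta_I(u)+e$, and so
$$\Delta_I\le3e\quad\text{on } u+S. \tag{A.3}$$
The first claim now follows from (A.1).

For the second, write $\bar y=\sum_v\lambda_vv$ with convex weights. By the first claim, $c(\cdot,\bar y)$ is within $Ke$ of $\sum_v\lambda_vc(\cdot,v)$ on $u+S$. Each $c(\cdot,v)$ is within $2^qe$ of a supporting affine function at $u$, by the bound on its second differences.

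(iv) The multilinear interpolation weights of $2\bar y-y_I$ in $I^{**}$ give
$$\bar y=\tfrac12y_I+\tfrac12\sum_v\lambda_vv,\qquad\lambda_v\ge4^{-q}.$$
Let $\gamma=2^{-q-1}$, let $x(y)$ minimize $\bar w'x$ over $D(y)$, and put
$$x_0=(\tfrac12-\gamma)x(y_I)+\sum_v(\tfrac12\lambda_v-\gamma2^{-q})x(v).$$
All coefficients are nonnegative, so convexity of $\mathcal D$ gives $x_0+\gamma D_I\subset D(\bar y)$. On $x_0+\gamma A_I(\bar u,e)$, cost at prices $\bar w$ is at most
$$\gamma e+\tfrac12c(\bar u,y_I)+\tfrac12\sum_v\lambda_vc(\bar u,v)\le c(\bar u,\bar y)+K_0e,$$
by (A.1) and (A.3). Now apply (ii) at $\bar u$, using $|S_I(\bar u,e)|\le2^p|S|$ and $\omega(\bar u)\ge4^{-p}\omega(u)$. ■

The last lemma constructs balanced arrays from scattered points. Fix a simplex in $(-1,1)^q$ with centroid $0$ and vertices $z_0,\dots,z_q$, and let $\iota_1,\dots,\iota_p$ be the unit vectors of $\mathbb R^p$. For $0<\tau\le\rho$, define the following subsets of $\mathbb R^p\times\mathbb R^q$:

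- the $2p(q+1)$ *row boxes*, which are cubes of half-width $\rho$ centered at $(\pm\iota_s,z_t/2)$;
- the $q+1$ *column boxes* $\{(a,b)\mid\|a\|_\infty\le\tau,\ \|b-z_j\|_\infty\le\rho\}$.

**Lemma A.3.** *There is $\rho=\rho(p,q)>0$ for which all these boxes lie in $[-2,2]^p\times[-1,1]^q$ and the following holds. Choose one point $(a_l,b_l)$ in each row box and one point $(a_j,b_j)$ in each column box, and take the origin as an additional row. Then there is an array $\pi_{lj}\ge0$ satisfying (3.4), with $(a,b)$ in place of $(W,Y)$, in which the origin's row has sum 1 and the other rows have total sum at most $K\tau$.*

**Proof.** Let $\lambda(b)\in\mathbb R^{q+1}$ be the barycentric coordinates of $b$ relative to the column points $b_0,\dots,b_q$. For small $\rho$ they are positive at $0$ and at each $b_l$. Put $\pi_{lj}=\alpha_l\lambda_j(b_l)$, with $\alpha=1$ for the origin. The first condition in (3.4) then holds. The second reads
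$$\sum_l\alpha_l\lambda_j(b_l)(a_l-a_j)=\lambda_j(0)a_j,\qquad j=0,\dots,q, \tag{A.4}$$
where $l$ runs over the row boxes.

View (A.4) as one equation in $\mathbb R^{p(q+1)}$. When all points are at the centers of their boxes, the vectors multiplying the $\alpha_l$ are $\pm\lambda(z_t/2)\otimes\iota_s$. These form a basis together with its negative, because the $z_t/2$ are affinely independent. Their convex hull therefore contains a ball about the origin. For small $\rho$, the hull of the perturbed vectors contains the ball of half that radius. The right side of (A.4) has norm at most $K\tau$, so there is a solution $\alpha\ge0$ with $\sum_l\alpha_l\le K\tau$. ■

### A.3 Proofs of Theorem 3.1 and Corollary 3.1

Let $\epsilon:=n^{-2/(2p+q)}$, $c_i:=c(U_i,Y_i)$ and $\psi_i:=\tilde c_i-c_i$. Write $\psi_i^+$ and $\psi_i^-$ for the positive and negative parts. The key step shows that overstatements of minimum cost must be paid for by much larger understatements elsewhere.

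**Proposition A.1.** *Assume (H), and let $\eta>0$. There are random variables $R_i\ge0$ with $ER_i\le K_\eta\epsilon$ such that, almost surely, every solution of (3.3), with or without sign restrictions, satisfies*
$$\sum_i\psi_i^+\le\sum_iR_i+\eta\sum_i\psi_i^-.$$
*Here $K_\eta$ depends only on $p$, $q$, $M$ and $\eta$.*

**Proof.** Always $\psi_i\le C_i-c_i\le K$, so $n$ may be assumed large. Take $r=\epsilon^{1/2}\le1/20$, so that $n\epsilon^pr^q=1$. Consider levels $k=1,2,\dots$ with $e_k:=2^k\epsilon\le1$. Put $\tau_k:=\tau/k^2$, where $\tau\le\rho$ is chosen in Step 3.

*Step 1: good levels.* Fix firm $i$, write $(U_i,Y_i)=(u,y)$, and let $I$ be the cell containing $y$. Put
$$S_{ik}:=S_I(u,e_k),\qquad Q_{ik}:=(u+S_{ik}/2)\times I^*,\qquad\nu_{ik}:=n|S_{ik}||I|.$$
John's ellipsoid provides a matrix $L$ with $L[-2,2]^p\subset S_{ik}/2$ and $|\det L|\ge|S_{ik}|/K$. Map the boxes of Lemma A.3, with $\tau_k$ in place of $\tau$, into $Q_{ik}$ by $(a,b)\mapsto(u+La,\,y+Hb)$. A firm is said to lie in a set if its $(U,Y)$ does. Call level $k$ *good* for firm $i$ if:

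1. $\Delta_I(u)\le e_k$;
2. each column box contains a firm $j$ with $C_j-c_j\le K_0e_k$;
3. each row box contains at least $\nu_{ik}/K_1$ firms;
4. the set $(u+4S_{ik})\times I$ contains at most $K_2\nu_{ik}$ firms.

The constants $K_1$ and $K_2$ do not depend on $\tau$. They are taken large enough that Chernoff's bounds make the conditional probability that 3 or 4 fails, given $(U_i,Y_i)$, at most $K\exp(-\nu_{ik}/K)$. This is possible because each row box has probability at least $|S_{ik}||I|/K$, and the set in 4 has probability at most $K|S_{ik}||I|$.

Suppose condition 1 holds. A column box has volume at least $\tau_k^p|S_{ik}||I|/K$. By Lemma A.2(iv), any other firm lies in that box and satisfies the inequality in 2 with probability at least
$$\tau_k^p\,\omega(u)\,e_k^p\,|I|/K.$$
The volume $|S_{ik}|$, which reflects the shape of the isoquant, has cancelled.

Put $\mu_k:=(2^k/k^2)^p\omega(u)\omega(y)$. The last probability is at least $\tau^p\mu_k/(Kn)$. Also $\nu_{ik}\ge\mu_k/K$, by Lemma A.2(ii) and $|A_I|\le K$. Using $\exp(-s)\le s^{-3/4}$,
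$$P(\text{level } k \text{ is not good}\mid U_i,Y_i)\le\mathbf 1\{\Delta_I(u)>e_k\}+K_\tau\mu_k^{-3/4}, \tag{A.5}$$
where $K_\tau$ may depend on $\tau$.

*Step 2: an inequality at a good level.* Let $k$ be good for $i$. Choose any firm from each row box and, from each column box, a firm as in condition 2. Lemma A.3 gives an array in which firm $i$ has row sum 1 and the other rows have sums $\alpha_l$ with $\sum_l\alpha_l\le K\tau_k$. Conditions (3.4) are preserved by affine maps of each argument, so the array is balanced both in $(U,Y)$ and in $(W,Y)$.

Decompose
$$c_j-c_l=[c(U_j,Y_j)-c(U_l,Y_j)]+[c(U_l,Y_j)-c(U_l,Y_l)].$$
Multiply by $\pi_{lj}$, and sum the first bracket over $l$ and the second over $j$. By (3.4), affine functions contribute nothing to these sums. Lemma A.2(iii) therefore gives $\sum_{l,j}\pi_{lj}(c_j-c_l)\le Ke_k$. Combining this with Lemma 3.2 and $\psi_j\le K_0e_k$ yields
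$$\psi_i+\sum_l\alpha_l\psi_l\le Ke_k.$$
Now average over all choices of the row firms and use condition 3:
$$\psi_i^+\le Ke_k+\frac{K\tau_k}{\nu_{ik}}\sum_{l\,:\,(U_l,Y_l)\in Q_{ik}}\psi_l^-. \tag{A.6}$$

*Step 3: summing over firms.* Apply (A.6) at the first good level $k_i$ of each firm, and let $R_i$ be the first term on its right side. If no level is good, use $\psi_i^+\le R_i:=K$.

To bound the total coefficient of $\psi_l^-$, fix a level $k$ and a cell $I$. Let $J$ be the set of firms $i$ with $Y_i\in I$, $k_i=k$ and $(U_l,Y_l)\in Q_{ik}$. For $i,j\in J$, Lemma A.2(i) applied with $\bar u=U_l$ gives $S_{jk}\subset6S_{ik}$, and symmetrically $S_{ik}\subset6S_{jk}$. Hence
$$U_j\in U_i+4S_{ik},\qquad\nu_{jk}\ge6^{-p}\nu_{ik}.$$
Condition 4 for any one $i\in J$ now gives $\sum_{j\in J}\nu_{jk}^{-1}\le6^pK_2$.

The set $J$ is empty unless $Y_l\in I^*$, which holds for at most $K$ cells. The total coefficient of $\psi_l^-$ is thus at most $K\sum_k\tau_k\le K\tau$, with $K$ independent of $\tau$. Choose $\tau$ so that this is at most $\eta$.

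*Step 4: the remainder.* The $e_k$ double at each level, and the last one exceeds $1/2$. Therefore
$$R_i\le K\epsilon+K\sum_ke_k\mathbf 1\{\text{level } k\text{ is not good}\}.$$
By (A.5) and (A.2),
$$E[R_i\mid U_i,Y_i]\le K\epsilon+K\Delta(u,y)+K_\tau\epsilon\,[\omega(u)\omega(y)]^{-3/4}\sum_k2^k(2^k/k^2)^{-3p/4}.$$
The series converges because $p\ge2$. The function $[\omega(u)\omega(y)]^{-3/4}$ is integrable, and Lemma A.1 bounds the integral of $\Delta$ by $K\epsilon$. Hence $ER_i\le K_\eta\epsilon$. ■

Theorem 3.1 now follows. Its hypothesis on the scores says that $\sum_i\psi_i/C_i\ge0$. Since $1/M\le C_i\le pM^2$,
$$\sum_i\psi_i^-\le pM^3\sum_i\psi_i^+.$$
Proposition A.1 with $\eta=1/(2pM^3)$ gives $\sum_i\psi_i^+\le2\sum_iR_i$. Thus $\sum_i|\psi_i|/C_i\le K\sum_iR_i$ simultaneously for all the feasible points in question, which proves (3.5). Solutions of the program are among these points by Lemma 3.1(i). The DEA estimates are among them by Lemma 3.1(ii) and $\widehat{\mathcal C}_i^{\rm DEA}\ge\mathcal C_i$.

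For Corollary 3.1, condition (H) holds for $(-Z,V)$ with $(k,l)$ in place of $(p,q)$. The true values are feasible, as in Lemma 3.1(i). The same argument then applies with $d_i$ in place of $C_i$ in the denominators. ■

### A.4 Upper Bounds in Theorems 3.2 and 3.3

Theorem 3.1 gives the first three upper bounds in Theorem 3.2. For the remaining two bounds, condition on $(U_i,Y_i)=(u,y)$ and write $w=W_i$. Both estimates of $c(w,y)$ have errors between $0$ and $K$.

*DEA over $\mathcal P_{\rm SM}$.* Take $r=n^{-1/(p+q+1)}$, and divide $B(y)$ into its $2^q$ orthants. Suppose each orthant contains a firm with $w'X_j\le c(w,Y_j)+s$. Then $y$ is in the convex hull of their outputs, and (A.1) bounds the error by $2^q\Delta(u,y)+s$.

For $s\le1$, Assumption 2.5 shows that this fails with probability at most
$$K\exp\{-nr^q\omega(y)s^{(p+1)/2}/K\}.$$
Integrating over $s$ bounds the conditional expected error by $2^q\Delta(u,y)+Kr^2\omega(y)^{-2/(p+1)}$. By Lemma A.1, its expectation is at most $Kr^2$.

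*FDH over $\mathcal P_{\rm FD}$.* Take $r=n^{-1/(p+q)}$ and $\bar y=y+r(\mathbf 1-y)$. A firm with $y\le Y_j\le\bar y$ and $w'X_j\le c(w,Y_j)+s$ bounds the error by $c(w,\bar y)-c(w,y)+s$.

For $s\le1$, Assumption 2.3 shows that no such firm exists with probability at most
$$\exp\Big\{-nr^qs^p\prod_t(1-y_t)/K\Big\}.$$
The conditional expected error is thus at most $c(w,\bar y)-c(w,y)+Kr\prod_t(1-y_t)^{-1/p}$. A change of variables gives $\int[c(w,\bar y)-c(w,y)]\,dy\le Kr$, and the last term is integrable. ■

### A.5 Lower Bounds in Theorems 3.2 and 3.3

Let $(W,Y)$ be uniform on $[1,2]^p\times[0,1]^q$. Each construction uses technologies $\Psi_\sigma\subset\Psi_0$, indexed by a binary vector $\sigma$, with cost functions $c_\sigma$. The supports are $\mathcal D_\sigma=\Psi_\sigma\cap([0,m]^p\times[0,1]^q)$ for a large constant $m=m(p,q)$. The following is a version of Assouad's method (see Tsybakov, 2009).

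**Lemma A.4.** *Let the sets $Z_a$ of values of $(w,y)$ be disjoint, with total probability at least $1/K$. Suppose that whenever $\sigma$ and $\bar\sigma$ differ only in coordinate $a$:*

*(i) $|c_\sigma-c_{\bar\sigma}|\ge\epsilon/K$ on $Z_a$;*

*(ii) the total variation distance between the two conditional laws of one firm's observed data, given $(W,Y)$, is at most $1/2$ and has expectation at most $K/n$.*

*Then for large $n$ the minimax risk is at least $\epsilon/K$.*

**Proof.** Let $\nu$ be the minimum of the two laws of one firm's data. It has mass at least $1-K/n$ and gives $Z_a$ at least half its probability. Both sample laws dominate $\nu^{\otimes n}$, and $C_i\le K$ is a function of the data.

By the triangle inequality, the expected errors for firm $i$ on the event $(W_i,Y_i)\in Z_a$, under $\sigma$ and $\bar\sigma$, add up to at least
$$(\epsilon/K)\,P(Z_a)\,(1-K/n)^{n-1}.$$
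Sum over $a$, and average over $\sigma$ and $i$. ■

Two conditional laws for $X$ given $(W,Y)=(w,y)$ are used. In the *uniform design*, $X$ is uniform on $D_\sigma(y)$.

The *matched design* is used when only costs are observed. Draw $C$ from the law of $w'X$ under the uniform design for $\Psi_0$, conditioned on $C\ge c_\sigma(w,y)$. Then draw $X$ uniformly from the slice $\{x\in D_\sigma(y)\mid w'x=C\}$.

By disposability these slices almost surely have positive area, and they are contained in the corresponding slices of $D_0(y)$. The density of $X$ is therefore at least $m^{-p}$ on $D_\sigma(y)$, as Assumption 2.3 requires. In this design the conditional law of $C$ depends on $\sigma$ only through $c_\sigma(w,y)$. If $c_\sigma$ and $c_{\bar\sigma}$ exceed $c_0$ by at most a small amount $s$, the two conditional laws are at distance at most
$$K\,|\{x\in D_0(y)\mid w'x\le c_0(w,y)+s\}|. \tag{A.7}$$

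In each case below, $h\to0$ as $n\to\infty$, so the bound $1/2$ in Lemma A.4(ii) holds for large $n$.

**(a) $R_n^X(\mathcal P_{\rm CV})$.** Let $\phi(y)=1+\|y\|^2$, and let $\Psi_0=\{(x,y)\in\mathbb R^{p+q}_+\mid x\ge\phi(y)\mathbf 1\}$ be a Leontief technology. Pack $[0,1]^q$ with a grid of cubes of side $2h$ and centers $y_a$. Obtain $\Psi_\sigma$ by imposing, for each $a$ with $\sigma_a=1$,
$$\mathbf 1'x\ge p\,[\phi(y)-\|y-y_a\|^2+h^2].$$
The right side is affine and nondecreasing in $y$, so convexity and disposability are preserved.

The constraint binds only for $\|y-y_a\|<h$, where it removes volume at most $Kh^{2p}$ from $D_0(y)$. On $Z_a=\{\|y-y_a\|\le h/2\}$ it raises minimum cost by at least $h^2/2$. In the uniform design the expected distance is at most $Kh^{2p+q}$. Lemma A.4 applies with $h=n^{-1/(2p+q)}$ and $\epsilon=h^2$. This also bounds $R_n^C(\mathcal P_{\rm CV})$ from below.

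**(b) $R_n^X(\mathcal P_{\rm SM})$ and $R_n^C(\mathcal P_{\rm SM})$.** Write $x=(v,x_p)$ with $v\in\mathbb R^{p-1}$, and put
$$v^0(w):=4\cdot\mathbf 1-(w_1,\dots,w_{p-1})/w_p\in[2,3.5]^{p-1}.$$
The density of $(v^0(W),Y)$ is bounded, and is bounded away from zero on $[2.9,3.1]^{p-1}\times[0,1]^q$. Pack this set with a grid of cubes $Q_a$ of side $h$.

Let $b_a\ge0$ be translates and rescalings of one smooth bump, supported inside $Q_a$ and equal to 1 on the concentric cube of side $h/2$. Define $\Psi_\sigma$ by $x_p\ge g_\sigma(v,y)$, where
$$g_\sigma=1+\tfrac12\|(4\cdot\mathbf 1-v)^+\|^2+\tfrac12\|y\|^2+\mathbf 1'y+\kappa h^2\sum_a\sigma_ab_a.$$
Choose the constant $\kappa>0$ so that the last term has Hessian of norm at most $1/2$. For small $h$, $g_\sigma$ is then convex, nonincreasing in $v$ and nondecreasing in $y$. Its gradient is $3/2$-Lipschitz, which gives Assumption 2.5.

Near $v^0=v^0(w)$, cost on the frontier equals a term not depending on $v$ plus
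$$w_p\Big[\tfrac12\|v-v^0\|^2+\kappa h^2\sum_a\sigma_ab_a(v,y)\Big].$$
If $(v^0,y)\in Q_a$, the minimizer lies in the same cube, because on the boundary of the cube the gradient is proportional to $v-v^0$. Then $c_\sigma(w,y)$ depends only on $\sigma_a$. If $(v^0,y)$ lies in no cube, $c_\sigma=c_0$.

In all cases $0\le c_\sigma-c_0\le Kh^2$. Let $Z_a$ be the set where $(v^0,y)$ lies in the concentric half cube of $Q_a$. On $Z_a$, changing $\sigma_a$ changes $c_\sigma$ by exactly $w_p\kappa h^2$.

With quantities observed, use the uniform design. Changing $\sigma_a$ alters $\mathcal D_\sigma$ by volume at most $Kh^{p+q+1}$, and the expected distance is of at most that order. Lemma A.4 applies with $h=n^{-1/(p+q+1)}$ and $\epsilon=h^2$.

With costs only, use the matched design. Changing $\sigma_a$ matters only when $(v^0,y)\in Q_a$, which has probability at most $Kh^{p-1+q}$. The volume in (A.7) with $s=Kh^2$ is at most $Kh^{p+1}$. The expected distance is thus at most $Kh^{2p+q}$, and Lemma A.4 applies with $h=n^{-1/(2p+q)}$ and $\epsilon=h^2$.

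**(c) $R_n^C(\mathcal P_{\rm FD})$.** Let $\epsilon=h^2/4$. Let $v_a$ range over $h\mathbb Z^{p-1}\cap[1,4]^{p-1}$, and let $b$ range over $\{1,\dots,\lceil1/\epsilon\rceil\}^q$. Take $\Psi_\sigma$ to be the free-disposal hull of the points with output $\epsilon b$ and input
$$\Big(v_a,\ 1+\tfrac12\|4\cdot\mathbf 1-v_a\|^2+(\mathbf 1'b+\sigma_{ab})\epsilon\Big).$$
When $\epsilon(b-\mathbf 1)<y\le\epsilon b$, points with a larger output index are dominated in inputs. Hence $c_\sigma(w,y)$ is a term not depending on $\sigma$ plus
$$w_p\min_a\big\{\tfrac12\|v_a-v^0(w)\|^2+\sigma_{ab}\epsilon\big\}.$$

Let $Z_{ab}$ be the set where $y$ is in this output cell and $\|v^0-v_a\|_\infty\le h/4$. These sets are disjoint and have total probability at least $1/K$. On $Z_{ab}$, every other grid point has a quadratic term larger by at least $h^2/4=\epsilon$. Changing $\sigma_{ab}$ therefore changes $c_\sigma$ by $w_p\epsilon$.

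Use the matched design. Changing $\sigma_{ab}$ matters only when $y$ is in the cell and $\|v^0-v_a\|\le Kh$, which has probability at most $Kh^{p-1}\epsilon^q$. The set in (A.7), with $s=2\epsilon$, is a union of at most $K$ simplices, each of volume at most $K\epsilon^p$. The expected distance is at most $K\epsilon^{(3p+2q-1)/2}$, and Lemma A.4 applies with $\epsilon=n^{-2/(3p+2q-1)}$. ■
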